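# How Long a Horizon Does the Curse of Dimensionality Need? Two Thresholds for Reinforcement Learning in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Han showed that reinforcement learning (RL) with rewards in the Laplace reproducing kernel Hilbert space (RKHS) on $\mathbb S^{d-1}$ can suffer from the curse of dimensionality, even with two actions, a uniform initial state and known transitions. We ask how long the horizon $H$ must be for this to happen when the dynamics preserve volume. For $H\le d^\alpha$ and $0<\alpha\le 1$, the optimal exponent in an error bound $\mathrm{poly}(d)\,n^{-\beta}$ from $n$ samples is
$$\beta^*(\alpha)=\min\Big\{\frac14,\ \frac{1-\alpha}2\Big\}.$$
Thus RL has the exponent of supervised learning up to $H=\sqrt d$, and polynomial sample complexity is lost only at $H=d^{1-o(1)}$. This holds although the concentration coefficient can be exponential in $H$ and the eigenvalues decay slowly. For $n$ polynomial in $d$, we also determine up to constants the worst-case perturbational complexity and the nonadaptive minimax error. Adaptive sampling saves at most a factor $d$.

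## 1 Introduction

In RL, a reward is estimated under one distribution and then maximized over many others. Long and Han [1] measure the cost of this mismatch by the perturbational complexity $\Delta(\epsilon)$. They identify two reasons for it to be small: a moderate concentration coefficient, or fast decay of the kernel's eigenvalues. They also give a hard problem with the Laplace kernel on $\mathbb S^{d-1}$, a uniform initial state, and two actions that shift a spherical coordinate.

In that example the shifts compress volume, and the horizon grows with the sample size. The controller can therefore gather the whole distribution near any point. Rotations, reflections and incompressible flows do not allow such compression. Under these dynamics the only way to concentrate the state is feedback, and two actions supply one bit per step. This suggests the following question.

*If the dynamics preserve volume, how many steps of control does it take to create the curse of dimensionality?*

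Neither criterion of [1] answers it. The concentration coefficient can be $2^{(H-1)/2}$, which is superpolynomial once $H\gg\log d$. The eigenvalue criterion fails for the Laplace kernel.

Two kinds of reward explain the answer. A generic polynomial of degree $k$ in the unit ball of the RKHS has typical size $d^{-k/2}$. Control raises its value by a factor $\sqrt H$, and learning it takes $d^{2k}$ samples. A product of $k$ linear forms has the same typical size, but control raises *each factor* by $\sqrt H$, and it is undetectable with fewer than about $d^k$ samples. At $H=d^\alpha$ these two kinds give the exponents $1/4$ and $(1-\alpha)/2$. Our main task is to show that no reward gives a worse exponent. For this we split the mismatch into seminorms that measure how many factors a controller can exploit, and we estimate the reward in all of them at once.

**Our Contribution**

1. For $n$ polynomial in $d$, we determine up to constants the worst-case $\Delta(n^{-1/2})$ and the nonadaptive minimax error over two-action volume-preserving dynamics. One explicit system is extremal for both. Adaptivity saves at most a factor $d$ in the number of samples (Theorems 1 and 2).
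2. For every dot-product kernel we prove an error bound $C\sqrt L\,n^{-\beta}$, uniformly in $d$ and $n$. Here $L\le d^\alpha$ is the *logarithm* of the concentration coefficient and $\beta<\beta^*(\alpha)$ (Theorem 3). The exponent is optimal among all algorithms (Theorem 4).
3. State noise of size $d^{-\alpha/2}$ per step makes this bound valid at every horizon (Proposition 1).
4. In the associated supervised problem, every linear estimator, including kernel ridge regression, has a strictly worse exponent for each $\alpha\in(0,1)$ (Proposition 3).

**Related Literature.** The closest work is [1]; see also the survey [2]. Bounds based on coverage [1, 7] and on bounded covariate shift [8] depend polynomially on the density ratio, so they are exponential in $H$ here. The $L^\infty$ bounds of Chen, Long and Wu [3] need fast spectral decay. Those of Dong and Ma [4] need harmonic components that are not spiky, as holds for random targets. We make neither assumption. The recent minimax rates for Sobolev kernel RL [9] have exponents that depend on the dimension.

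The $L^2$ minimax rate for $n\asymp d^\gamma$ is due to Lu et al. [5], and corresponds to the terms $j=1$ of our formula (4). Hypercontractivity is used to analyze kernel regression in [6]. Our two regimes are a high-dimensional analogue of the dense and sparse zones of classical $L^p$ estimation, where linear estimators are also suboptimal [14].

Several tools are borrowed. Lemma 2 iterates an inequality of Aida and Stroock [10], following the higher-order concentration method of [11, 12]; compare Latała's moment estimates [13]. The choice of exponent in that lemma comes from the level-$k$ inequalities [15]. Rank-one polynomials are known hard instances for bandits [16].

**Notation.** We write $\sigma$ for the uniform distribution on $\mathbb S^{d-1}$, $d\ge2$, and $\|\cdot\|_p$ for the norm of $L^p(\sigma)$. Distributions are identified with their densities. The Euclidean norm of a vector or tensor is $|\cdot|$. The injective norm $|A|_{\rm inj}$ is the supremum of $A[u_1,\dots,u_j]$ over unit vectors. We let $X\sim\mathcal N(0,I_d)$ and $\omega_k=\mathbb E|X|^{2k}=d(d+2)\cdots(d+2k-2)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants whose dependence is stated in each result.

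## 2 Preliminary

### 2.1 Markov Decision Process

We consider Markov decision processes (MDPs) with state space $\mathbb S^{d-1}$, a finite action set $\mathcal A$, horizon $H$, initial state $S_1\sim\sigma$ and known transitions $P(\cdot\mid h,s,a)$. As in the example of [1], rewards depend only on the state. To isolate the effect of mismatch, we use a single terminal reward $g$ and put
$$J(g,\pi)=\mathbb E_\pi\, g(S_H),\qquad J^*(g)=\max_\pi J(g,\pi).$$
Remark 1 treats rewards at all steps.

For a set $\Pi$ of distributions, let $\|f\|_\Pi=\sup_{\rho\in\Pi}|\int f\,\mathrm d\rho|$. If $\Pi$ contains the law of $S_H$ under every policy and $\hat\pi$ is optimal for $\hat g$, then
$$J^*(g)-J(g,\hat\pi)\le2\|\hat g-g\|_\Pi .\tag{1}$$

### 2.2 Dot-Product Kernels

Let $\mathcal Y_k$ be the space of homogeneous harmonic polynomials of degree $k$, with the inner product of $L^2(\sigma)$. Let $D_k$ be its dimension and $Z_k$ its reproducing kernel, and let $g_k$ be the projection of $g$ onto $\mathcal Y_k$. We use the following standard facts [17]. The sequence $D_k$ is nondecreasing, $Z_k(x,x)=D_k$, and
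$$D_k\ge\binom{d+k-2}{k}\ge\frac{(d/2)^k}{k!},\qquad \|f\|_\infty\le\sqrt{D_k}\,\|f\|_2\quad(f\in\mathcal Y_k).\tag{2}$$

Throughout, $\kappa(\langle x,y\rangle)$ is a continuous positive definite kernel with $\kappa(1)\le1$. It has an expansion $\sum_k a_kZ_k/D_k$ with $a_k\ge0$ and $\sum_k a_k\le1$. Its RKHS norm is given by $\|g\|_\kappa^2=\sum_kD_k\|g_k\|_2^2/a_k$. By Cauchy–Schwarz,
$$\|g\|_\kappa\le1\quad\Longrightarrow\quad\|g\|_\infty\le\sum_{k\ge0}\sqrt{D_k}\,\|g_k\|_2\le1.\tag{3}$$

For lower bounds we assume that $\kappa$ is *rich*: $\kappa(t)=\sum_kc_kt^k$, where all $c_k$ are positive and independent of $d$. The feature map $x\mapsto(\sqrt{c_k}\,x^{\otimes k})_k$ then shows that $x\mapsto\langle A,x^{\otimes k}\rangle$ has RKHS norm at most $|A|/\sqrt{c_k}$. The Gaussian kernel is rich. So is the Laplace kernel, since
$$e^{-|x-y|}=e^{-\sqrt2}\exp\big(\sqrt2\,(1-\sqrt{1-t})\big),\qquad t=\langle x,y\rangle,$$
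and $1-\sqrt{1-t}$ has positive Taylor coefficients in every degree $k\ge1$.

## 3 Problem Setup

An algorithm queries $n$ states $s_i$, observes $y_i=g(s_i)+\epsilon_i$ with independent standard Gaussian noise, and outputs a policy $\hat\pi$. For a given MDP, the minimax error is
$$\mathcal E(n)=\inf_{\text{algorithms}}\ \sup_{\|g\|_\kappa\le1}\mathbb E\,[J^*(g)-J(g,\hat\pi)].$$
Algorithms may be randomized and adaptive. We write $\mathcal E^{\rm na}(n)$ when all queries must be chosen before any observation. The perturbational complexity of [1] is
$$\Delta(\epsilon)=\inf_\nu\ \sup\{\|g\|_\Pi:\ \|g\|_\kappa\le1,\ \|g\|_{L^2(\nu)}\le\epsilon\},$$
where $\Pi$ consists of the laws of $S_h$ over all steps and policies.

**Definition 1.**

(i) An MDP is *volume-preserving* if $\sigma$ is invariant under $P(\cdot\mid h,\cdot,a)$ for every $h$ and $a$.

(ii) For $L\ge1$, let $\Pi_L$ be the set of probability densities with $\|\rho\|_2\le e^L$. An MDP has *level $L$* if the law of $S_h$ lies in $\Pi_L$ for all steps and policies.

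Our rates are expressed through
$$\psi_{j,k}(L,n)=L^j\min\Big\{\frac1{d^k},\frac{d^{k-j+1}}n\Big\},\qquad \Psi(L,n)^2=\sup_{1\le j\le k}\psi_{j,k}(L,n),\tag{4}$$
$$\Phi(L,n)^2=\sup_{k\ge1}\psi_{k,k}(L,dn)=\sup_{k\ge1}L^k\min\{d^{-k},n^{-1}\}.$$

### 3.1 Properties of the Level and the Rates

The next two propositions are proved in Section 6.

**Proposition 1.** *A volume-preserving MDP has level $\max\{1,\frac12H\log|\mathcal A|\}$. In particular, with two actions it has level $H$.*

*Suppose that each transition is followed by the spherical heat flow for time $\tau/(d-1)$, which has mean squared displacement $2(1-e^{-\tau})$. Then the MDP has level $\max\{1,\log|\mathcal A|/(2\tau)\}$ for every $H$.*

**Proposition 2.** *Let $1\le L\le d$.*

*(i) If $n\le d^K$ and $k\ge K$, then $\psi_{j,k}(L,n')\le(L/d)^K=\psi_{K,K}(L,dn)=\psi_{K,K}(L,n)$ for all $j\le k$ and all $n'$.*

*(ii) If $L\ge\sqrt d$, then $\Psi(L,dn)=\Phi(L,n)$.*

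*(iii) If $L\le\sqrt d$, then $\Psi(L,dn)^2\le\sup_k\psi_{1,k}(L,n)$. Moreover $\Psi(L,n)\le\sqrt L\,n^{-1/4}$, with equality at $n=d^2,d^4,\dots$*

### 3.2 The Block-Flip MDP

For $2\le H\le d$, put $T=H-1$ and $b=\lfloor d/T\rfloor$. Fix disjoint blocks $I_1,\dots,I_T$ of $b$ coordinates each. At step $h\le T$, one action does nothing and the other negates the coordinates in $I_h$. This MDP is volume-preserving. If $\Gamma$ is the group of $2^T$ block flips, then
$$J^*(g)=\int\max_{R\in\Gamma}g(Rs)\,\mathrm d\sigma(s).\tag{5}$$

A policy can prescribe the sign of one coordinate in each block. This gives $2^T$ mutually singular laws of $S_H$. For any reference distribution $\nu$, one of them lives on a set of $\nu$-measure at most $2^{-T}$. The $L^2(\nu)$ concentration coefficient is therefore at least $2^{T/2}$.

## 4 Lower Bound

**Theorem 1.** *Let $\kappa$ be rich and let $K$ be a positive integer. There is $C_0$ such that, for $C_0\le H\le d/C_0$ and $n\le d^K$, the block-flip MDP satisfies*
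$$\Delta(n^{-1/2})\gtrsim\Phi(H,n),\qquad\mathcal E^{\rm na}(n)\gtrsim\Psi(H,n),\qquad\mathcal E(n)\gtrsim\Psi(H,dn).$$
*All constants depend only on $K$ and $\kappa$.*

We first construct the rewards. Fix $1\le j\le k\le K$. Form $k$ disjoint groups of $B=\lfloor T/k\rfloor$ blocks. Each group has $m=Bb\in[d/(4k),d]$ coordinates, and $x^{(i)}$ denotes the part of $x$ in group $i$. Put $N=m^{k-j+1}$ and $\bar X=X/\sqrt d$. For $w_1,\dots,w_{j-1}\in\{\pm1\}^m$ and $v\in\mathbb R^N$, define
$$u_w(x)=\prod_{i<j}\langle w_i,x^{(i)}\rangle,\qquad\phi(x)=x^{(j)}\otimes\dots\otimes x^{(k)},$$
$$f_{w,v}(x)=u_w(x)\langle v,\phi(x)\rangle,\qquad W(v)=\mathbb E\max_{R\in\Gamma}\langle v,\phi(R\bar X)\rangle.$$
Then
$$\|f_{w,v}\|_\kappa^2\le m^{j-1}|v|^2/c_k,\qquad\|f_{w,v}\|_\infty^2\le m^{j-1}|v|^2.\tag{6}$$

**Lemma 1.** *We have $J^*(f_{w,v})=\chi W(v)$, where $\chi\asymp H^{(j-1)/2}$ does not depend on $w$ or $v$. If $j=k$ and $v\in\{\pm1\}^m$, then $W(v)\asymp\sqrt H$. For every $j$, a vector $G\sim\mathcal N(0,I_N)$ satisfies $\mathbb EW(G)\gtrsim\sqrt H$.*

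*Proof.* The groups are flipped independently, and each factor can be negated. Hence
$$\max_Rf_{w,v}(Rx)=\Big(\prod_{i<j}\ \sum_{I\subset\text{group }i}|\langle(w_i)_I,x_I\rangle|\Big)\max_R\langle v,\phi(Rx)\rangle,$$
where $I$ runs over blocks. This function is homogeneous of degree $k$. Its integral against $\sigma$ is therefore its mean at $\bar X$ divided by $\mathbb E|\bar X|^k\asymp1$. At $\bar X$ the factors are independent, and each sum has mean $B\sqrt{2b/(\pi d)}\asymp\sqrt H$. With (5), this proves the first two claims.

For the third, use only the flips in group $j$. This gives
$$\mathbb EW(G)\ge\sqrt{2/\pi}\;B\;\mathbb E|\bar X_{I_1}|\prod_{i>j}\mathbb E|\bar X^{(i)}|\gtrsim\sqrt H.\qquad\square$$

*Proof of Theorem 1.* **Step 1: products of linear forms.** Let $w_1,\dots,w_k$ be independent uniform sign vectors, and set
$$g_w(x)=\lambda\prod_{i\le k}\langle w_i,x^{(i)}\rangle,\qquad\lambda^2=\min\{c_kd^{-k},1/(4n)\}.$$
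By (6) and Lemma 1, $\|g_w\|_\kappa\le1$ and $J^*(g_w)\gtrsim\psi_{k,k}(H,dn)^{1/2}$. Also $\mathbb E_wg_w(x)^2\le\lambda^2$ at every point of the sphere. For any $\nu$, some $w$ therefore has $\|g_w\|_{L^2(\nu)}\le n^{-1/2}$. This shows $\Delta(n^{-1/2})^2\gtrsim\psi_{k,k}(H,dn)$.

Now fix an adaptive algorithm. Let $\mathbb P_w$ and $\mathbb P_0$ be the laws of its run under $g_w$ and under the zero reward. Then
$$\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=\tfrac12\,\mathbb E_0\sum_i\mathbb E_wg_w(s_i)^2\le\tfrac18 .$$
By Pinsker's inequality, the average total variation distance is at most $1/4$. Negating $w_1$ negates $g_w$, so $\mathbb E_w\mathbb P_0(J(g_w,\hat\pi)\le0)\ge1/2$. Hence $\mathbb E_w\mathbb P_w(J(g_w,\hat\pi)\le0)\ge1/4$, and
$$\mathcal E(n)^2\gtrsim\psi_{k,k}(H,dn).\tag{7}$$

**Step 2: one generic factor.** Assume that the algorithm is nonadaptive, or that $j=1$. Draw $w$ uniformly and $G\sim\mathcal N(0,I_N)$, and let
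$$g=\lambda f_{w,G},\qquad\lambda^2=\eta\min\{m^{-k},N/n\},$$
where $\eta\le c_k/2$ is a small constant.

Condition on $w$, the data and the algorithm's random seed. Each query is then a function of earlier observations, so the law of $G$ is $\mathcal N(\bar G,(I+V)^{-1})$ for some $\bar G$, with
$$V=\lambda^2\sum_iu_w(s_i)^2\phi(s_i)\phi(s_i)^{\mathsf T}.$$
Put $\Sigma=I-(I+V)^{-1}$. Then $0\preceq\Sigma\preceq I$ and $\Sigma\preceq V$. By assumption, either $u_w\equiv1$ or the queries are independent of $w$. In both cases
$$\mathbb E\operatorname{tr}\Sigma\le\lambda^2n\le\eta N.\tag{8}$$
Since $J$ is linear in the reward, Lemma 1 gives
$$\mathbb E[J^*(g)-J(g,\hat\pi)]\ge\lambda\chi\,[\mathbb EW(G)-\mathbb EW(\bar G)].\tag{9}$$

We next bound $\mathbb EW(\bar G)$. For fixed $z$, computing $\mathbb Ee^{\langle G,z\rangle}=e^{|z|^2/2}$ through the conditional law gives
$$\mathbb E\exp\big(\langle\bar G,z\rangle-\tfrac12z^{\mathsf T}\Sigma z\big)=1.$$
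Let $q(x)=\phi(x)^{\mathsf T}\Sigma\phi(x)$. Take $z=t\phi(R\bar X)$, where $t>0$ and $\bar X$ is independent of everything else. Summing over $R$ and using Jensen's inequality, we get
$$\mathbb EW(\bar G)\le\frac{T\log2}t+\frac t2\,\mathbb E\max_Rq(R\bar X).\tag{10}$$

For fixed $\Sigma$, the function $\sqrt q$ is $k$-Lipschitz on the sphere. It therefore deviates from its mean by more than $r$ with $\sigma$-probability at most $2e^{-cdr^2/k^2}$, where $c$ is universal [19, Theorem 5.1.4]. Each $R$ preserves $\sigma$, so a union bound yields
$$\int\max_Rq(Rs)\,\mathrm d\sigma\lesssim\int q\,\mathrm d\sigma+\frac Td.$$
By homogeneity, the same holds with $\bar X$ in place of $s$. Also $\mathbb E_{\bar X}q(\bar X)=d^{-(k-j+1)}\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma/N$. Using (8) and optimizing $t$ in (10), we obtain
$$\mathbb EW(\bar G)\lesssim\sqrt{H(\eta+H/d)}.$$
For small $\eta$ and large $C_0$, the right side of (9) is thus $\gtrsim\lambda H^{j/2}$.

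It remains to restrict the prior to the unit ball. By (6), $\|g\|_\kappa\le1$ unless $|G|^2>2N$. That event has probability at most $(2/e)^{N/2}$. By (6) and Cauchy–Schwarz, it contributes at most $2\lambda m^{k/2}(2/e)^{N/4}$ to the left side of (9). Since $N\ge d/(4k)$, this is negligible for large $C_0$. We conclude that
$$\mathcal E^{\rm na}(n)^2\gtrsim\psi_{j,k}(H,n),\qquad\mathcal E(n)^2\gtrsim\psi_{1,k}(H,n).\tag{11}$$

**Step 3: all degrees.** By Proposition 2(i), every term with $k>K$ is dominated by the bound of Step 1 at $k=K$. This proves the first two assertions. The third follows from (7) and Proposition 2(ii) when $H\ge\sqrt d$, and from (11) and Proposition 2(iii) otherwise. $\square$

## 5 Upper Bound

In this section $C$ denotes a universal constant whose value may change. By (1), it suffices to estimate $g$ in the $\Pi_L$-norm. For $f\in\mathcal Y_k$ and $0\le j\le k$, define the seminorm $[f]_j$ by
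$$[f]_j^2=\frac{(k-j)!}{k!\,\omega_k}\;\mathbb E\,|\nabla^jf(X)|_{\rm inj}^2 .$$
Control amplifies the $j$-th seminorm by about $L^{j/2}$, but the sampling noise in it decreases with $j$. The algorithm fits the seminorms in which the noise is below the a priori size of the signal.

> **Algorithm 1: Fitted Harmonics**
>
> **Input:** $L$, a degree $K\le d$, and observations $y_i$ at i.i.d. states $s_1,\dots,s_n\sim\sigma$.
>
> Set $\hat g_0=\frac1n\sum_iy_i$. **For** $k=1,\dots,K$:
>
> 1. Compute $\tilde g_k=\frac1n\sum_iy_iZ_k(s_i,\cdot)$.
> 2. Let $\mathcal J_k$ be the set of $j\in\{1,\dots,k\}$ with $\dfrac{d\,\omega_{k-j}}{n\,(k-j)!}\le\dfrac1{D_k}$.
> 3. Let $\hat g_k$ minimize $\sum_{j\in\mathcal J_k}\frac{L^j}{j!}[f-\tilde g_k]_j^2$ over $f\in\mathcal Y_k$ with $\|f\|_2\le D_k^{-1/2}$.
>
> **Output:** $\hat g=\sum_{k\le K}\hat g_k$ and an optimal policy for $\hat g$.

The estimate $\hat g$ uses neither the kernel nor the transitions.

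**Theorem 2.** *Let $1\le L\le d$, $1\le K\le d$ and $d\le n\le d^K$. If $\|g\|_\kappa\le1$, then Algorithm 1 satisfies $\mathbb E\|\hat g-g\|_{\Pi_L}\lesssim\Psi(L,n)$. Every MDP of level $L$ satisfies*
$$\mathcal E^{\rm na}(n)\lesssim\Psi(L,n),\qquad\Delta(n^{-1/2})\lesssim\Phi(L,n).$$
*The constants depend only on $K$.*

The next theorem places no restriction on $n$.

**Theorem 3.** *Let $0<\alpha<1$ and $0<\beta<\min\{\frac14,\frac{1-\alpha}2\}$. There is $C_{\alpha,\beta}$ such that, for all $d$, $n$, $\kappa$ and $1\le L\le d^\alpha$, some estimator based on $n$ uniform samples satisfies*
$$\sup_{\|g\|_\kappa\le1}\mathbb E\|\hat g-g\|_{\Pi_L}\le C_{\alpha,\beta}\sqrt L\,n^{-\beta}.$$
*Hence $\mathcal E^{\rm na}(n)\le2C_{\alpha,\beta}\sqrt L\,n^{-\beta}$ for every MDP of level $L$.*

The proofs rest on two lemmas, for which we record some identities. For $f\in\mathcal Y_k$ we have $\mathbb Ef(X)^2=\omega_k\|f\|_2^2$. Gaussian integration by parts, harmonicity and Euler's identity give $\mathbb E|\nabla f(X)|^2=k\,\mathbb Ef(X)^2$. Derivatives of $f$ are again harmonic, so iteration yields
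$$\mathbb E|\nabla^jf(X)|^2=\frac{k!}{(k-j)!}\,\omega_k\|f\|_2^2.\tag{12}$$
In particular $[f]_j\le\|f\|_2$, with equality for $j=0,1$.

**Lemma 2.** *For $f\in\mathcal Y_k$ and $1\le K\le k$,*
$$\|f\|_{\Pi_L}^2\le2e^{4k}\sum_{j=1}^k\frac{L^j}{j!}[f]_j^2,\tag{13}$$
$$\|f\|_{\Pi_L}^2\le\Big(\frac{4e^4(L+K)}d\Big)^KD_k\|f\|_2^2.\tag{14}$$

*Proof.* Assume $f\ne0$. Put $F_j=|\nabla^jf|_{\rm inj}$ and $U_j(p)=(\mathbb EF_j(X)^p)^{2/p}$ for $p\ge2$. Each $F_j$ is locally Lipschitz with polynomial growth, and $|\nabla F_j|\le F_{j+1}$ almost everywhere. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(F^2)\le2\mathbb E|\nabla F|^2$ to $F=F_j^{p/2}$, and then Hölder's inequality. This gives
$$U_j'(p)=\frac2{p^2}\,U_j(p)^{1-p/2}\operatorname{Ent}(F_j^p)\le U_j(p)^{1-p/2}\,\mathbb E[F_j^{p-2}F_{j+1}^2]\le U_{j+1}(p).$$
Since $U_{k+1}=0$, repeated integration gives $U_0(p)\le\sum_{j=0}^k(p-2)^jU_j(2)/j!$. The radius and direction of $X$ are independent, so $U_0(p)\ge\omega_k\|f\|_p^2$. Therefore
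$$\|f\|_p^2\le\sum_{j=0}^k\binom kj(p-2)^j[f]_j^2.$$

For $\rho\in\Pi_L$, interpolation between $L^1$ and $L^2$ gives $\|\rho\|_{p/(p-1)}\le e^{2L/p}$. Take $p=2+L/k$. Then $e^{4L/p}\le e^{4k}$ and $\binom kj(p-2)^j\le L^j/j!$. The term $j=0$ is at most the term $j=1$, and (13) follows.

For (14), let $\Lambda=\max\{\lceil L\rceil,K\}\le L+K$. If $4e^4\Lambda>d$, the claim follows from the sup-norm bound in (2). Assume $4e^4\Lambda\le d$. For $k\le\Lambda$, (13) and (2) give
$$\|f\|_{\Pi_L}^2\le2ke^{4k}\frac{\Lambda^k}{k!}\|f\|_2^2\le\Big(\frac{4e^4\Lambda}d\Big)^kD_k\|f\|_2^2.$$
For $k>\Lambda$, Cauchy–Schwarz and $D_k\ge(d/(2\Lambda))^\Lambda$ give
$$\|f\|_{\Pi_L}^2\le e^{2L}\|f\|_2^2\le\Big(\frac{2e^2\Lambda}d\Big)^\Lambda D_k\|f\|_2^2.$$
In both cases the base is at most one and the exponent is at least $K$. $\square$

Combining (14) with (3), we get for $\|g\|_\kappa\le1$
$$\sum_{k>K}\|g_k\|_{\Pi_L}\le\big(C(L+K)/d\big)^{K/2}.\tag{15}$$

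**Lemma 3.** *If $\|g\|_\kappa\le1$, $1\le j\le k$ and $n\ge dD_k$, then*
$$\mathbb E[\tilde g_k-g_k]_j^2\le Ck^4\,\frac{d\,\omega_{k-j}}{n\,(k-j)!}.$$

*Proof.* Put $\xi=\tilde g_k-g_k$ and take $v\in\mathcal Y_k$ with $\|v\|_2\le1$. Then $\int\xi v\,\mathrm d\sigma$ is the centered average of the variables $y_iv(s_i)$. By (2) and (3), their absolute moments of integer order $r\ge2$ are at most $C^rr!\,D_k^{(r-2)/2}$. Bernstein's inequality [18, Theorem 2.10] gives
$$\mathbb P\Big(\Big|\int\xi v\,\mathrm d\sigma\Big|>C\sqrt{t/n}+Ct\sqrt{D_k}/n\Big)\le2e^{-t}.\tag{16}$$

Fix $x\in\mathbb R^d$ and unit vectors $u_1,\dots,u_j$. For $f\in\mathcal Y_k$, the tensor $\nabla^kf$ is constant and
$$\nabla^jf(x)[u_1,\dots,u_j]=\frac{\nabla^kf[u_1,\dots,u_j,x,\dots,x]}{(k-j)!}.$$
By (12), $|\nabla^kf|^2=k!\,\omega_k\|f\|_2^2$. So the left side is a linear functional on $\mathcal Y_k$ whose squared norm is at most
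$$M(x)=\frac{k!\,\omega_k\,|x|^{2(k-j)}}{((k-j)!)^2}.$$

The injective norm is at most twice the maximum over $u_1,\dots,u_j$ in a $1/(2j)$-net of the sphere. The net can be chosen so that there are at most $(1+4j)^{dj}\le e^{2dk^2}$ such tuples. A union bound in (16), followed by integration of the tail, gives
$$\mathbb E|\nabla^j\xi(x)|_{\rm inj}^2\le CM(x)\Big(\frac{dk^2}n+\frac{d^2k^4D_k}{n^2}\Big)\le CM(x)\,\frac{k^4d}n .$$
Averaging over $x=X$ and normalizing proves the lemma. $\square$

*Proof of Theorem 2.* The objective in Algorithm 1 is the square of a seminorm of $f-\tilde g_k$, and $g_k$ is feasible by (3). By the triangle inequality,
$$\sum_{j\in\mathcal J_k}\frac{L^j}{j!}[\hat g_k-g_k]_j^2\le4\sum_{j\in\mathcal J_k}\frac{L^j}{j!}[\tilde g_k-g_k]_j^2.$$
Since $\omega_r\ge r!$, a nonempty $\mathcal J_k$ implies $n\ge dD_k$, so Lemma 3 applies. For $j\notin\mathcal J_k$ we use $[\hat g_k-g_k]_j^2\le\|\hat g_k-g_k\|_2^2\le4/D_k$. Then (13) yields
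$$\mathbb E\|\hat g_k-g_k\|_{\Pi_L}^2\le C^k\sum_{j=1}^k\frac{L^j}{j!}\min\Big\{\frac1{D_k},\ \frac{d\,\omega_{k-j}}{n\,(k-j)!}\Big\}.$$

Now use (2), the inequality $k!/j!\le2^k(k-j)!$, and $\omega_r\le(3d)^r$ for $r\le d$. Adding the constant component and the tail (15), we obtain for every $n$
$$\mathbb E\|\hat g-g\|_{\Pi_L}\le\sqrt{\frac2n}+\sum_{1\le j\le k\le K}C^k\Big(L^j\min\Big\{\frac{(k-j)!}{d^k},\frac{d^{k-j+1}}{(k-j)!\,n}\Big\}\Big)^{1/2}+\Big(\frac{C(L+K)}d\Big)^{K/2}.\tag{17}$$
When $d\le n\le d^K$, we have $1/n\le\psi_{1,1}(L,n)$ and $(L/d)^K=\psi_{K,K}(L,n)$. So (17) is $\lesssim\Psi(L,n)$, and (1) bounds $\mathcal E^{\rm na}(n)$.

To bound $\Delta$, take $\nu=\sigma$ and suppose that $\|g\|_\kappa\le1$ and $\|g\|_2\le n^{-1/2}$. The constant component is at most $n^{-1/2}\le\Phi(L,n)$. For $1\le k\le K$, (13), (3) and (2) give $\|g_k\|_{\Pi_L}^2\lesssim L^k\min\{d^{-k},n^{-1}\}$. The remaining components contribute $\lesssim\Phi(L,n)$ by (15) and Proposition 2(i). $\square$

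*Proof of Theorem 3.* Put $\theta=2\beta$ and $\eta=(1/4-\beta)/2$, and let $d_0$ be large in terms of $\alpha$ and $\beta$. Least squares over the unit ball has expected $L^2(\sigma)$ error at most $Cn^{-1/4}\sqrt{\log(en)}$; see [1, Lemma 1]. By Cauchy–Schwarz, its error in the $\Pi_L$-norm is at most $C_\beta e^Ln^{-\beta-\eta}$. This suffices if $d<d_0$ or $n\ge e^{L/\eta}$.

Otherwise, run Algorithm 1 with $K=\lceil L\rceil$. The last term of (17) is at most
$$(Cd^{\alpha-1})^{L/2}\le e^{-\beta L/\eta}\le n^{-\beta}.$$
For the middle terms, write $r=k-j$ and use $\min\{x,y\}\le x^{1-\theta}y^\theta$:
$$L^j\min\Big\{\frac{r!}{d^k},\frac{d^{r+1}}{r!\,n}\Big\}\le\Big(\frac{r!}{d^r}\Big)^{1-2\theta}\Big(\frac L{d^{1-\theta}}\Big)^jd^\theta n^{-\theta}\le\zeta^{k-1}Ln^{-\theta},$$
where $\zeta=\max\{(K/d)^{1-2\theta},\,L/d^{1-\theta}\}$. The last step uses $r!\le K^r$ and $d^{2\theta-1}\le1$.

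Since $\theta<\min\{1/2,1-\alpha\}$, we have $\zeta\to0$ as $d\to\infty$, uniformly in $L\le d^\alpha$. For $d\ge d_0$, the series $\sum_kkC^k\zeta^{(k-1)/2}$ is therefore bounded by a universal constant. So (17) is at most $C\sqrt L\,n^{-\beta}$. $\square$

## 6 Discussion on the Two Thresholds

We first give the postponed proofs.

*Proof of Proposition 1.* Let $\rho_h$ be the density of $S_h$. Then
$$\rho_{h+1}=\sum_aP_{h,a}^*\big(\pi_h(a\mid\cdot)\rho_h\big),$$
where $P^*_{h,a}$ transports densities under action $a$. Invariance of $\sigma$ makes $P^*_{h,a}$ a contraction on every $L^p(\sigma)$. Since $\sum_a\pi_h(a\mid\cdot)^p\le1$, Hölder's inequality shows that a controlled step multiplies $\|\rho_h\|_p$ by at most $|\mathcal A|^{1-1/p}$. Taking $p=2$ proves the first claim.

The heat flow for time $\tau/(d-1)$ is a contraction from $L^p(\sigma)$ to $L^2(\sigma)$ when $p=1+e^{-2\tau}$ [20]. Interpolation gives $\|\rho_h\|_p\le\|\rho_h\|_2^\vartheta$ with $\vartheta=2-2/p$. With the noise added, $\ell_h=\log\|\rho_h\|_2$ thus satisfies
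$$\ell_1=0,\qquad\ell_{h+1}\le\vartheta\big(\ell_h+\tfrac12\log|\mathcal A|\big).$$
Hence $\ell_h\le\log|\mathcal A|/(e^{2\tau}-1)\le\log|\mathcal A|/(2\tau)$. $\square$

*Proof of Proposition 2.* Part (i) is immediate from (4). For $j<k$ we have the identity
$$\psi_{j+2,k+1}(L,n)=\frac{L^2}d\,\psi_{j,k}(L,n).$$
If $L^2\ge d$, applying it until $j=k$ does not decrease the term. This proves (ii).

If $L^2\le d$, applying it backwards reduces to $j\in\{1,2\}$. The first claim of (iii) then follows from
$$\psi_{1,k}(L,dn)\le\psi_{1,k}(L,n),\qquad\psi_{2,k}(L,dn)=\frac Ld\,\psi_{1,k-1}(L,n).$$
Finally, bounding a minimum by a geometric mean gives $\psi_{j,k}(L,n)\le(L/\sqrt d)^{j-1}Ln^{-1/2}$. Equality holds when $j=1$ and $n=d^{2k}$. $\square$

We can now answer the question of the introduction. The notion of the curse in [1] permits arbitrary constants depending on $d$. That would be vacuous for $H\le d$, so we require polynomial dependence.

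**Theorem 4.** *Let $\kappa$ be rich and $0<\alpha\le1$. Call $\beta\ge0$ attainable if there are constants $C,c$ such that $\mathcal E(n)\le Cd^cn^{-\beta}$ for all $d$, all $n$, and all two-action volume-preserving MDPs with $H\le d^\alpha$. The supremum of the attainable exponents is*
$$\beta^*(\alpha)=\min\Big\{\frac14,\frac{1-\alpha}2\Big\}.$$

*Proof.* Let $\alpha<1$. Proposition 1 and Theorem 3 show that every $\beta<\beta^*(\alpha)$ is attainable.

Conversely, take the block-flip MDP with $H=\lfloor d^\alpha\rfloor$, fix $k$, and let $d\to\infty$. At $n=d^k$, (7) gives $\mathcal E(n)\gtrsim d^{-(1-\alpha)k/2}$, so $\beta\le(1-\alpha)/2+c/k$. At $n=d^{2k}$, (11) gives $\mathcal E(n)\gtrsim d^{-k/2}$, so $\beta\le1/4+c/(2k)$. Now let $k\to\infty$. The case $\alpha=1$ follows by monotonicity in $\alpha$. $\square$

**Remark 1.** Theorem 4 is unchanged if every step has its own reward in the unit ball, as in [1]. The lower bound uses a subfamily. For the upper bound, split the samples equally among the steps. This costs a factor $O(H^{1+\beta})$, which is polynomial in $d$.

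**Remark 2.** The upper bound of [1, Theorem 3] needs $n^2$ samples per step to reach the error $\Delta(n^{-1/2})$. For the block-flip MDP with $H\ge\sqrt d$, Theorems 1 and 2 and Proposition 2(ii) give
$$\mathcal E^{\rm na}(dn)\asymp\Delta(n^{-1/2})\lesssim\mathcal E(n)$$
in their common range of validity. Above the first threshold, the perturbational complexity therefore determines the sample complexity up to a factor $d$. For $\alpha<1/2$ it predicts the exponent $(1-\alpha)/2$, while the true exponent is $1/4$.

Long and Han propose estimation in the $\Pi$-norm as a supervised prototype of RL. By (1), Theorems 1 and 2 also give the nonadaptive minimax rate $\Psi(L,n)$ of this problem for $\Pi=\Pi_L$. We finish by showing that this rate requires a nonlinear estimator.

**Proposition 3.** *Let $\kappa$ be rich, $k\ge1$ and $C_0\le L\le d/C_0$. Let $\hat g=\sum_iy_i\varphi_i$, where the points $s_i$ and the functions $\varphi_i\in L^2(\sigma)$ are chosen, possibly at random, before any observation. Then*
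$$\sup_{\|g\|_\kappa\le1}\mathbb E\|\hat g-g\|_{\Pi_L}\gtrsim\min\big\{(L/d)^{k/2},\ (d^k/n)^{1/2}\big\}.$$
*The constants, including $C_0$, depend only on $k$ and $\kappa$.*

*Proof.* Call the left side $\delta$. If $u\ge0$ and $\|u\|_2\le1$, then both $1$ and $1+u-\int u\,\mathrm d\sigma$ belong to $\Pi_L$. Hence $|\int fu\,\mathrm d\sigma|\le2\|f\|_{\Pi_L}$ for every $f$, and so $\|f\|_2\le3\|f\|_{\Pi_L}$. At $g=0$, the estimate is conditionally a centered Gaussian vector in $L^2(\sigma)$. The first and second moments of its norm are comparable, so
$$\mathbb E\Big(\sum_i\|\varphi_i\|_2^2\Big)^{1/2}\lesssim\delta.$$

Products of linear forms in disjoint variables are harmonic. Lemma 1 and (6), with $H=\lfloor L\rfloor$, therefore provide $g\in\mathcal Y_k$ in the unit ball and $\rho\in\Pi_L$ such that $v=\int g\,\mathrm d\rho\gtrsim(L/d)^{k/2}$.

For a Haar-distributed orthogonal matrix $O$,
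$$\mathbb E_O[g(Ox)\rho(Oy)]=vZ_k(x,y)/D_k.$$
Indeed, as a function of $x$ the left side lies in $\mathcal Y_k$, is invariant under the stabilizer of $y$, and equals $v$ at $x=y$. Run the estimator on $g\circ O$, test it against $\rho\circ O$, and average over $O$. This gives
$$v-\delta\le\frac v{D_k}\,\mathbb E\sum_i\int Z_k(s_i,\cdot)\,\varphi_i\,\mathrm d\sigma\le\frac v{\sqrt{D_k}}\,\mathbb E\sum_i\|\varphi_i\|_2\lesssim v\,\delta\sqrt{n/D_k}.$$
So $\delta\gtrsim\min\{v,\sqrt{D_k/n}\}$, and (2) completes the proof. $\square$

Take $L=d^\alpha$ and $n\asymp d^{(2-\alpha)k}$, and argue as in Theorem 4. A linear estimator then has exponent at most $(1-\alpha)/(4-2\alpha)$. This is strictly below $\beta^*(\alpha)$ for every $\alpha\in(0,1)$.

## 7 Conclusions and Future Works

For volume-preserving dynamics and rich dot-product kernels, the horizon has two critical scales. Up to $\sqrt d$, distribution mismatch leaves the exponent of supervised learning unchanged. Between $\sqrt d$ and $d$, the exponent falls linearly in $\log H/\log d$ and agrees with that of the perturbational complexity. At $d$ it vanishes.

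Three questions remain. First, our adaptive bounds differ by a factor $d$ in the sample size, and we do not know how much of it adaptivity can recover. Second, the results concern sample complexity only. Algorithm 1 uses injective tensor norms, and we make no claim that its rate is attainable in polynomial time. Third, the proofs use the rotation invariance of the kernel, and it is open what replaces the two thresholds for anisotropic kernels.
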